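# Batched Heavy-Tailed Bandits with Expedited Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a clinical trial, routine outcomes wait for the next interim analysis, while extreme outcomes are reported at once. We add this feature to batched bandits whose rewards have a bounded $(1+\varepsilon)$-th moment. Besides its $M$ batches, the agent may receive $B$ individual rewards immediately, selected by their values. We determine the optimal instance-independent and instance-dependent regret for every $M$ and $B$, up to powers of $M$ and $\log T$. If $\varepsilon<1$ and $B=T^\beta$ for any $\beta>0$, a *constant* number of batches gives near-optimal regret, and we compute this number exactly. If $\varepsilon=1$, no constant number suffices for any $\beta<1$. For Lipschitz bandits with $\varepsilon<1$ and zooming dimension $d_z$, a constant number suffices if and only if $\beta>d_z/(d_z+1+1/\varepsilon)$.

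## 1 Introduction

Batched bandits model experiments whose data can be collected only a few times. Motivated by clinical trials, Guo, Shu, Zhuo and Wang [1] studied such experiments when the rewards have only a bounded moment of order $1+\varepsilon\in(1,2]$. They found that near-optimal instance-independent regret takes about $\log\log T/\log(1+1/\varepsilon)$ batches, while near-optimal instance-dependent regret takes about $\log T$ batches for every $\varepsilon$. Heavy tails thus save a constant factor in one case and nothing in the other.

In that model an extreme outcome waits as long as an ordinary one. Real trials have a second channel, since serious and unexpected adverse reactions are subject to expedited reporting [2]. This channel handles few cases, but under heavy tails a few cases can carry much of the information about a mean. We therefore ask:

> *How many batches are needed if a small number of extreme rewards may skip the queue?*

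We let the agent attach a reporting rule to each pull, such as "tell me at once if this reward exceeds $y$". At most $B$ rewards may be reported. The others become known only at the end of a batch. Tables 1 and 2 summarize the answer for $B=\lceil T^\beta\rceil$ with $0<\beta<1$. They use
$$a=\frac{\varepsilon}{1+\varepsilon},\qquad \lambda=\frac{1-\varepsilon}{2\varepsilon},\qquad Q=\frac{2(1-\beta)}{\beta(1-\varepsilon)}.$$
*Near-optimal* means within a power of $\log T$ of what is achievable when all rewards are seen immediately.

**Table 1.** The finite-arm setting with a fixed number of arms. The first row is for fixed $M$ and omits logarithms. The other rows count the batches needed for near-optimal regret.

| | Instance-independent | Instance-dependent |
|---|---|---|
| Optimal regret | $T^{1-a}\vee T^{\frac\beta2+(1-\beta)\frac{1-a}{1-a^M}}$ | $\Delta_{\min}^{-1/\varepsilon}\big(1\vee T^{\frac{1-\beta}M-\lambda\beta}\big)$ |
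| No reports [1] | $\Theta(\log\log T)$ | $(\log T)^{1-o(1)}$ |
| Reports, $\varepsilon=1$ | $\Theta(\log\log T)$ | $(\log T)^{1-o(1)}$ |
| Reports, $\varepsilon<1$ | exactly $\Big\lceil\frac{\log(1+Q)}{\log(1+1/\varepsilon)}\Big\rceil$ | exactly $\lceil\varepsilon Q\rceil$ |

**Table 2.** Batches needed for near-optimal regret in the Lipschitz setting, where $D=d_z+1+1/\varepsilon$.

| | $\beta\le d_z/D$ | $\beta>d_z/D$ |
|---|---|---|
| $\varepsilon=1$ | $\Theta(\log\log T)$ | $\Theta(\log\log T)$ |
| $\varepsilon<1$ | $\Theta(\log\log T)$ | $O(1)$ |

Our contributions are the following.

- **An exchange rate between reports and samples.** Given $s$ fully observed rewards and $O(b)$ later reports, one can estimate a mean as accurately as from $s\,b^{\lambda}$ fully observed rewards, up to logarithms. The reporting rule is a rising threshold fixed in advance.
- **Tight trade-offs.** Our lower bounds allow arbitrary adaptive reporting rules and batch ends triggered by reports. They match our upper bounds for $K$ arms and for the full Lipschitz class.
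- **A qualitative effect of tail heaviness.** Bounded batch complexity is possible exactly when the variance may be infinite. The instance-dependent batch complexity now depends on the tail, through the factor $2\varepsilon/(1-\varepsilon)$. Reports chosen without regard to their values do not produce these effects.

**Remark 1.** Rewards of size about $y$ have frequency at most $y^{-1-\varepsilon}$, so they contribute up to $y^{1-\varepsilon}$ to the variance. When $\varepsilon<1$, the uncertainty left after a batch therefore lies mostly in the rarest rewards, which are also the cheapest to report. Old data can handle the body of the distribution while reports keep the tail up to date. When $\varepsilon=1$, ordinary rewards matter as much as rare ones.

### 1.1 Related works

Batched bandits were analyzed by Perchet et al. [3] and Gao et al. [4], and in metric spaces by Feng, Huang and Wang [5]. Bubeck, Cesa-Bianchi and Lugosi [6] found the sequential rates under heavy tails, and Lu et al. [7] extended them to Lipschitz bandits. The closest work is [1], which treats the case $B=0$. We use the elimination and narrowing schemes of these papers. Our lower bound builds on the reference grid of [4] and on the device in [1] of including one scale of rare rewards for each batch.

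Recent papers combine batching with further restrictions, such as one-bit messages [8] and limited memory [9]. Those restrictions remove information, whereas reports add to it. In label-efficient learning [10, 11], the agent requests a limited number of observations without knowing their values. With switching constraints [12], it sees every reward but seldom changes its action.

Transmitting only informative observations is the idea behind censoring sensors [13], and size-dependent sampling is standard for heavy-tailed network data [14]. Our estimator combines Horvitz–Thompson weighting [15] with the truncation of [6]. Remark 2 uses randomized threshold queries, as in one-bit mean estimation [16]. To our knowledge, the trade-off between value-dependent reports and batches has not been studied.

### 1.2 Organization

Section 2 gives the model and the estimator, and Section 3 gives the algorithms. Upper bounds are stated in Section 4 and lower bounds in Section 6. Sections 5 and 7 prove them for finitely many arms. The appendices treat the Lipschitz setting and prove the remaining lemmas.

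## 2 Preliminaries

Fix a known $\varepsilon\in(0,1]$ and put $p=1+\varepsilon$. We often use the identities
$$1/a=1+1/\varepsilon,\qquad a\lambda=\tfrac12-a,\qquad p(1-2a)=2-p.$$
Pulling arm $x\in\mathcal X$ yields an independent reward $Y\sim\nu_x$ with mean $\mu_x$ and $\mathbb E|Y|^p\le1$. For bounded means, this is the centered moment condition of [1] up to scaling. The gap of $x$ is $\Delta_x=\max_{x'}\mu_{x'}-\mu_x$, and the regret is $R_T(\pi)=\mathbb E\sum_{t\le T}\Delta_{x_t}$.

**Definition 1.** At each step $t$, an *$(M,B)$-policy* uses its past observations and a random seed to choose an arm $x_t$ and a Borel set $S_t\subseteq\mathbb R$.

- If $Y_t\in S_t$, the policy observes $Y_t$ at once. This is a *report*. Otherwise it learns only that $Y_t\notin S_t$.
- It may then call a *readout*, which reveals $Y_1,\dots,Y_t$ and ends the current batch.

On every run there are at most $B$ reports and at most $M-1$ readouts. The policy is *blind* if always $S_t\in\{\emptyset,\mathbb R\}$.

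Thus $M$ limits the number of complete data collections, and the agent may act on reports in between. For $B=0$ this is the adaptive-grid model of [1].

In the finite-arm setting we assume $2\le K\le T$ and $0\le B\le T$. Let $\Delta_{\min}$ be the smallest positive gap, and define
$$R_{\text{min-max}}=\inf_\pi\sup_\nu R_T(\pi),\qquad R_{\text{pro-dep}}=\inf_\pi\sup_\nu\Delta_{\min}^{1/\varepsilon}R_T(\pi),$$
where $\pi$ ranges over $(M,B)$-policies. Constants $c,C>0$ depend only on $\varepsilon$ and, where these appear, on $\beta,d,d_z,C_z$.

### 2.1 A robust mean estimator from reports

Let $Y_1,Y_2,\dots$ be i.i.d. with mean $\mu$ and $\mathbb E|Y_1|^p\le1$. For a parameter $b\ge0$, our reporting rule is
$$\text{report }Y_i\quad\text{if}\quad i\le b|Y_i|^p.\tag{1}$$
Suppose that $n$ rewards have been drawn and the first $s$ are known. A reward of value $y$ is then visible exactly when its index is at most
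$$N(y)=\min\big\{n,\ \max\{s,\lfloor b|y|^p\rfloor\}\big\}.$$

**Definition 2.** For integers $1\le s\le n$ and a real $\ell\ge1$, put
$$L=\max\{1,b/\ell\}^{\lambda},\qquad n'=\min\{n,Ls\},\qquad H=(n'/\ell)^{1/p},$$
and
$$\hat\mu(s,n)=\sum_{i=1}^n\frac{Y_i}{N(Y_i)}\,\mathbf 1\{i\le N(Y_i),\ |Y_i|\le H\}.$$

Only visible rewards enter this sum.

**Lemma 1.**

(i) With probability at least $1-2e^{-\ell}$,
$$|\hat\mu(s,n)-\mu|\le6\Big(\frac{\ell}{\min\{n,Ls\}}\Big)^a.$$

(ii) With probability at least $1-e^{-b}$, at most $3b$ indices of the whole sequence satisfy (1).

Until $n$ reaches $Ls$, the estimator therefore has the rate of a robust estimator that sees all $n$ rewards. The proof is in Appendix C.

### 2.2 Zooming dimension

In the Lipschitz setting, $\mathcal X=[0,1]^d$ carries the sup norm and $x\mapsto\mu_x$ is 1-Lipschitz. A *level-$k$ cube* is a dyadic cube of side $r_k=2^{-k}$. For $d_z\in[0,d]$, the class $\mathcal L(d_z)$ consists of the instances in which, for every $k\ge0$, at most $C_zr_k^{-d_z}$ level-$k$ cubes lie inside $\{x:\Delta_x\le16r_k\}$. Here $C_z\ge1$ is a sufficiently large constant depending on $d$ and $d_z$. The class $\mathcal L(d)$ contains all Lipschitz instances.

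Put $D=d_z+1/a$ and assume $T\ge2$ and $1\le B\le T$. The accuracy attainable from $t\ge1$ fully observed rewards and $B$ reports turns out to be
$$\omega_B(t)=\min\Big\{t^{-1/D},\ \big((t\vee B)^{2a}B^{1-2a}\big)^{-1/(d_z+2)}\Big\}.$$
Let $V_M$ be the unique $V\ge\omega_B(1)$ for which the recursion
$$T_0=1,\qquad T_m=V/\omega_B(T_{m-1})\tag{2}$$
gives $T_M=T$. It exists because $T_M$ is continuous, strictly increasing and unbounded in $V$, and equals 1 at $V=\omega_B(1)$. The resulting sequence $(T_m)$ is nondecreasing.

## 3 The Algorithms

Both algorithms stop after $T$ pulls. After receiving $B$ reports they set $S_t=\emptyset$, so the budget holds on every run. On the good events in our analysis at most $B$ rewards qualify for a report, and this cutoff has no effect.

### 3.1 Finite-arm setting: elimination between readouts

Write $\tau=T/K$ and $h=\max\{1,B/K\}$, so that $1\le h\le\tau$. Let $\ell=3\log(2T)$. Set $b=\lfloor B/(4K)\rfloor$ if this number is at least $\ell$, and $b=0$ otherwise. Let $L$ be as in Definition 2, and put $s_0=\max\{b,\ell\}$. In both cases,
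$$s_0\ge h/8,\qquad L\ge\big(h/(8\ell)\big)^\lambda.\tag{3}$$

**Algorithm 1.** The input is a grid of integers $s_1\le\dots\le s_{M-1}$. All arms start active. In round $n=1,2,\dots$:

1. Pull each active arm once. Have its reward $Y$ reported if $n\le b$ or $n\le b|Y|^p$.
2. If $n$ is a grid point, call a readout.
3. Let $s$ be the largest of $\min\{n,b\}$ and the grid points not exceeding $n$. If $s\ge1$, compute $\hat\mu_x(s,n)$ for each active arm. Eliminate the arms whose estimate is more than $12(\ell/\min\{n,Ls\})^a$ below the largest one.

The reporting thresholds do not depend on the data. The algorithm reacts to reports only by dropping arms, so its allocation changes at most $K-1$ times.

We use $s_m=\lceil\sigma_m\rceil$ for $1\le m<M$, with one of two sequences running from $\sigma_0=h$ to $\sigma_M=\tau$:
$$\mathcal T^1:\ \ \sigma_m=h(\tau/h)^{\frac{1-a^m}{1-a^M}},\qquad\qquad\mathcal T^2:\ \ \sigma_m=h(\tau/h)^{m/M}.$$

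### 3.2 Lipschitz setting: pilot samples for future cubes

Narrowing creates new cubes between readouts, and Lemma 1 needs some fully observed rewards for each of them. We collect these rewards one batch early.

The inputs are a nominal budget $B_0\ge1$ and accuracies $1\ge\rho_0\ge\dots\ge\rho_{M-1}\ge T^{-1/D}$. Let $k_m$ be the largest $k$ with $r_k\ge\rho_m$, and put $k_{-1}=0$. With $\ell=(d+2)\log(2T)$, define for $k\ge1$
$$q_k=B_0r_k^{d_z},\qquad b_k=\ell q_k\mathbf 1\{q_k>1\},\qquad L_k=(1\vee q_k)^\lambda,$$
$$n_k=\lceil\ell(6/r_k)^{1/a}\rceil,\qquad s_k=\lceil n_k/L_k\rceil.$$
Call level $k$ *direct* if $q_k\ge r_k^{-2}$. Each cube has its own sequence of rewards, drawn at its center.

**Algorithm 2.** The level-0 cube survives. For $m=0,\dots,M-1$:

1. *Monitoring.* For $k=k_{m-1}+1,\dots,k_m$, activate the children of the survivors of level $k-1$.
   - Pull each active cube until it has $n_k$ rewards, counting its pilot rewards. Use rule (1) with parameter $b_k$. If the level is direct, also have the first $s_k$ rewards reported.
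   - An active cube survives if its estimate $\hat\mu(s_k,n_k)$ is within $3r_k$ of the largest one.
2. *Pilot sampling, if $m<M-1$.* For every non-direct level $k\in(k_m,k_{m+1}]$, take each level-$k$ cube inside a survivor of level $k_m$ and pull it $s_k$ times without reports. Then call a readout.

Any remaining pulls go to a survivor of level $k_{M-1}$. We always take $\rho_0\ge B_0^{-1/(d_z+2)}$, so the levels monitored in the first batch are direct.

## 4 Performance Guarantees

Define
$$\Phi=K\max\Big\{\tau^{1-a},\ \sqrt h\,(\tau/h)^{\frac{1-a}{1-a^M}}\Big\},\qquad\Psi=K\max\Big\{1,\ h^{-\lambda}(\tau/h)^{1/M}\Big\}.$$

**Theorem 1.** Algorithm 1 is an $(M,B)$-policy with the following guarantees on every instance.

(i) With grid $\mathcal T^1$, $\ R_T\le CM\sqrt{\log T}\;\Phi$.

(ii) With grid $\mathcal T^2$, $\ R_T\le CM(\log T)^{1/(2a)}\,\Psi\,\Delta_{\min}^{-1/\varepsilon}$.

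(iii) If $b\lfloor L\rfloor^M\ge T$, then with grid $s_m=b\lfloor L\rfloor^m$,
$$R_T\le C\min\Big\{(K\log T)^aT^{1-a},\ \log T\sum_{x:\Delta_x>0}\Delta_x^{-1/\varepsilon}\Big\}.$$

For $B=0$, parts (i) and (ii) recover the exponents of $T$ in [1]. Part (iii) matches the fully sequential guarantees of [6] up to a constant.

**Corollary 1.** Fix $K$, $\varepsilon<1$ and $\beta\in(0,1)$, and let $B=\lceil T^\beta\rceil$. Near-optimal instance-independent and instance-dependent regret are attained with, respectively,
$$M_{\rm ind}=\Big\lceil\frac{\log(1+Q)}{\log(1+1/\varepsilon)}\Big\rceil\qquad\text{and}\qquad M_{\rm dep}=\lceil\varepsilon Q\rceil$$
batches. If $M>\varepsilon Q$, then Theorem 1(iii) applies for all large $T$.

**Theorem 2.** With suitable inputs, Algorithm 2 is an $(M,B)$-policy with the following guarantees.

(i) If $d_z=d$, then $R_T\le C(\log T)^3\max\{T^{1-1/D},V_M\}$ on $\mathcal L(d)$.

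(ii) Let $d_z\in[0,d]$, $\varepsilon<1$, $d_z/D<\beta<1$ and $B=\lceil T^\beta\rceil$. For some $M$ independent of $T$, we have $R_T\le C(\log T)^2\,T^{1-1/D}$ on $\mathcal L(d_z)$.

### 4.1 Findings and an illustrative example

Take two arms and $\varepsilon=1/2$, and ignore logarithms. The sequential minimax regret is $T^{2/3}$. Without reports, two batches give $T^{3/4}$, and no fixed number of batches gives $T^{2/3}$.

Now allow $T^{1/3}$ reports, so that $L=T^{1/6}$, and place a single readout at round $T^{5/6}$. Before the readout, reports alone resolve every gap above $T^{-1/6}$, and smaller gaps cost at most $T^{5/6}T^{-1/6}=T^{2/3}$. After it, Lemma 1 keeps the estimates at the full-information rate until round $LT^{5/6}=T$. Two batches therefore give $T^{2/3}$. Three readouts, at rounds $T^{1/2}$, $T^{2/3}$ and $T^{5/6}$, give near-optimal regret for every gap.

**Remark 2 (a report need not carry a value).** Theorem 1(i) holds, with an extra factor $C(\log T)^a$, even if a report says only that a one-sided threshold was crossed.

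To see this, let $J=\lceil\varepsilon^{-1}\log_2T\rceil$, $I_0=[0,1]$ and $I_j=[2^{j-1},2^j]$ for $1\le j\le J$. Before each pull, draw a sign $\xi$, an index $j\in\{0,\dots,J\}$ and a point $U\in I_j$ uniformly. Put
$$Y'=2(J+1)|I_j|\,\xi\,\mathbf 1\{\xi Y>U\}.$$
Then $\mathbb EY'$ is the mean of $Y$ clipped to $[-2^J,2^J]$, which is within $1/T$ of $\mathbb EY$. Also,
$$\mathbb E|Y'|^p\le(2J+2)^\varepsilon\Big(1+\sum_{i\ge0}2^{ip}\,\mathbb P(|Y|>2^i)\Big)\le3(2J+2)^\varepsilon.$$
Given the draws, $Y'$ is either zero or a known number. Run Algorithm 1 on the normalized $Y'$, and request the threshold alarm only when that known number would be reported.

## 5 Upper bound analysis for the finite-arm setting

### 5.1 Preliminary analysis

**Lemma 2.** With probability at least $1-1/(2T)$, for all $n$ and $m$, every arm $x$ pulled in round $n$ during batch $m$ satisfies
$$\Delta_x\le48\Big(\frac{\ell}{\min\{n,Ls_{m-1}\}}\Big)^a.$$

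*Proof.* Draw the reward sequences of all arms in advance. The value of $s$ in round $n$ is deterministic. Apply Lemma 1(i) to all arms and all $n\le T$, and, if $b>0$, apply Lemma 1(ii) to all arms. The total failure probability is at most $K(2T+1)e^{-\ell}\le1/(2T)$.

Outside the failure event, at most $4Kb\le B$ rewards qualify for a report. An optimal arm is never eliminated, and any arm that survives the test in round $n$ has gap at most $24(\ell/\min\{n,Ls\})^a$.

Since gaps are at most 2, the claim is trivial if $n=1$, or if $m=1$ and $b=0$. In all other cases the value of $s$ in round $n-1$ satisfies
$$\min\{n-1,Ls\}\ge\min\{n-1,Ls_{m-1}\}\ge\tfrac12\min\{n,Ls_{m-1}\},$$
and the claim follows. ∎

### 5.2 Proof of Theorem 1

The failure event of Lemma 2 contributes at most 1 to the regret. On its complement, call a pull in round $n$ *timely* if its gap is at most $48(\ell/n)^a$, and *late* otherwise.

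**Part I: timely pulls.** A suboptimal arm $x$ has at most $\ell(48/\Delta_x)^{1/a}$ timely pulls. Moreover, if arm $x$ is pulled $N_x$ times, concavity gives
$$\sum_x\sum_{n\le N_x}n^{-a}\le2\sum_xN_x^{1-a}\le2K^aT^{1-a}.$$
Timely pulls therefore cost at most
$$\min\Big\{96(K\ell)^aT^{1-a},\ 48^{1/a}\ell\sum_{x:\Delta_x>0}\Delta_x^{-1/\varepsilon}\Big\}.\tag{4}$$
Under the hypothesis of (iii), every round $n$ of batch $m$ has $n\le Ls_{m-1}$. All pulls are then timely, which proves (iii).

**Part II: late pulls on $\mathcal T^1$.** Put $e_m=h^{a-1/2}\sigma_{m-1}^{-a}$. Substitution shows that, for $1\le m\le M$,
$$\sigma_me_m=\sqrt h\,(\tau/h)^{\frac{1-a}{1-a^M}}\ \text{ on }\mathcal T^1,\qquad\sigma_me_m^{1/a}=h^{-\lambda}(\tau/h)^{1/M}\ \text{ on }\mathcal T^2.\tag{5}$$
On either grid, Lemma 2 and (3) show that a late pull in batch $m$ has gap at most
$$48\Big(\frac{\ell}{Ls_{m-1}}\Big)^a\le48\sqrt{8\ell}\;e_m=:\gamma_m.$$
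Batch $m$ contains at most $2K\sigma_m$ pulls. This includes the last batch, since $K\sigma_M=T$. Late pulls thus cost at most $\sum_m2K\sigma_m\gamma_m$. Together with (4) and (5), this proves (i).

**Part III: late pulls on $\mathcal T^2$.** Batch $m$ has no late pull unless $\gamma_m\ge\Delta_{\min}$. In that case $\gamma_m\le\gamma_m^{1/a}\Delta_{\min}^{-1/\varepsilon}$. Late pulls thus cost at most $\Delta_{\min}^{-1/\varepsilon}\sum_m2K\sigma_m\gamma_m^{1/a}$. Together with (4) and (5), this proves (ii). ∎

### 5.3 Proof of Corollary 1

For fixed $K$ and $M$, the exponent of $T$ in $\Phi$ equals $1-a$ if and only if
$$\frac\beta2+(1-\beta)\frac{1-a}{1-a^M}\le1-a,\quad\text{that is,}\quad a^{-M}\ge\frac{2-2a-\beta}{\beta(1-2a)}=1+Q.\tag{6}$$
The exponent of $T$ in $\Psi$ is zero if and only if
$$M\ge\frac{1-\beta}{\lambda\beta}=\varepsilon Q.\tag{7}$$
Finally, $b\lfloor L\rfloor^M=T^{\beta(1+\lambda M)-o(1)}$, which exceeds $T$ for large $T$ when (7) is strict. ∎

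## 6 Lower Bounds

### 6.1 Lower bound for the finite-arm setting

**Theorem 3.** For all $M\ge1$, $2\le K\le T$ and $0\le B\le T$,
$$R_{\text{min-max}}\ge cM^{-3}\,\Phi,\qquad R_{\text{pro-dep}}\ge cM^{-1-2/a}\,\Psi.$$
If only blind policies are allowed, then
$$R_{\text{min-max}}\ge cM^{-3}K\tau^{1-a}(\tau/h)^{\frac{(1-a)a^M}{1-a^M}},\qquad R_{\text{pro-dep}}\ge cM^{-1-2/a}K(\tau/h)^{1/M}.\tag{8}$$

**Corollary 2.** Fix $K$ and $\beta\in(0,1)$, and let $B=\lceil T^\beta\rceil$.

(i) If $\varepsilon<1$, using fewer than $M_{\rm ind}$ or $M_{\rm dep}$ batches loses a positive power of $T$ in the corresponding regret.

(ii) If $\varepsilon=1$, or if the policy is blind, near-optimal instance-independent regret requires $(1-o(1))\log\log T/\log(1+1/\varepsilon)$ batches. Near-optimal instance-dependent regret requires $\Omega(\log T/\log\log T)$ batches.

Theorem 3 also covers designs in which an extreme reward simply ends the current batch. Such a design has $B\le M$, so for fixed $M$ it cannot improve the exponents of [1].

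### 6.2 Lower bound for the Lipschitz setting

**Theorem 4.** For every $d_z\in[0,d]$, every $(M,B)$-policy has regret at least
$$c\max\{T^{1-1/D},\ M^{-3}V_M\}$$
on some instance in $\mathcal L(d_z)$.

**Corollary 3.** Let $B=\lceil T^\beta\rceil$ with $0\le\beta<1$. If $\beta\le d_z/D$ or $\varepsilon=1$, near-optimal regret on $\mathcal L(d_z)$ requires $\Omega(\log\log T)$ batches.

Guo et al. [1, Theorem 2] attain regret $T^{1-1/D}$, up to logarithms, with $O(\log\log T)$ batches and no reports. Together with Theorem 2(ii) and Corollary 3, this gives Table 2.

## 7 Lower bound analysis for the finite-arm setting

A policy also learns from the timing of reports and from their absence. The next lemma charges all of this information to the expected number of reports. It is proved in Appendix C.

**Lemma 3.** Let $P,P'$ be laws on $\mathbb R$ whose likelihood ratio $f=dP'/dP$ satisfies $|f-1|\le\theta\le1/2$. Let $P_S,P'_S$ be the laws of the observation that equals $Y$ if $Y\in S$ and is a blank symbol otherwise. Then
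$$\mathrm{KL}(P\|P')\le\mathbb E_P(f-1)^2,\qquad\mathrm{KL}(P_S\|P'_S)\le2\theta^2P(S).$$

### 7.1 Construction of the instances

We describe the construction on a general arm set, so that it also serves in Appendix B. Fix a function $g:\mathcal X\to[-1/2,0]$. For each *layer* $j\in\{1,\dots,M\}$, fix $u_j\in(0,1]$, $\theta_j\in(0,1/2]$ and $K_j\ge2$ functions $\varphi_{j,i}:\mathcal X\to[0,1]$. For each $j$, the sets $U_{j,i}=\{\varphi_{j,i}>0\}$ must be disjoint, and each $\varphi_{j,i}$ must equal 1 at some zero of $g$.

In the base instance, a reward at $x$ is generated as follows. Draw a label $I$ with $\mathbb P(I=j)=u_j/M$ for $1\le j\le M$, and $I=0$ otherwise. Draw a fair sign $\xi$, and put
$$Y=g(x)\ \text{ if }I=0,\qquad Y=g(x)+\tfrac12\,\xi\,u_I^{-1/p}\ \text{ otherwise}.$$
The instance $\nu^{j,i}$ differs only in that $\mathbb E[\xi\mid I=j]=\theta_j\varphi_{j,i}(x)$.

In all these instances $\mathbb E|Y-g(x)|^p=2^{-p}$, so $\mathbb E|Y|^p\le1$. The mean of $\nu^{j,i}$ is $g+\delta_j\varphi_{j,i}$, where
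$$\delta_j=\frac{\theta_ju_j^a}{2M}.$$
Hence every arm outside $U_{j,i}$ has gap at least $\delta_j$.

**Lemma 4.** Let $0\le T_0\le\dots\le T_M\le T$ be real numbers.

(a) Suppose that, for every $j$,
$$\theta_j^2(u_jT_{j-1}+2B)\le\frac{K_j}{8M^2}.\tag{9}$$
Then every $(M,B)$-policy has regret at least $\delta_jT_j/(8M)$ on $\nu^{j,i}$ for some $j$ and $i$.

(b) For blind policies, $2B$ may be replaced by $u_jB$ in (9).

(c) If the construction has a single layer and $\theta_1^2u_1T\le K_1/8$, then every policy has regret at least $\delta_1T/8$ on some $\nu^{1,i}$, even if it sees all rewards immediately.

*Proof.* (a) Let $A_j$ be the event that no readout occurs in the open interval $(T_{j-1},T_j)$. There are $M$ disjoint intervals and at most $M-1$ readouts. So some $j$ has $\mathbb P_0(A_j)\ge1/M$ under the base instance. Fix this $j$.

Run the policy, and halt it when it first requests a readout at a time greater than $T_{j-1}$, before that readout is delivered. Record its seed, all rewards up to time $T_{j-1}$, and the later reports and blanks. This record determines the behavior of the policy until it halts. In particular, it determines the event
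$$E_i=A_j\cap\{\text{at most half of the first }\lceil T_j\rceil\text{ pulls lie in }U_{j,i}\}.$$
Let $\mathbb P_0$ and $\mathbb P_i$ denote the laws of the record under the base instance and under $\nu^{j,i}$.

The likelihood ratio of $(I,\xi)$ at $x$ is $1+\theta_j\varphi_{j,i}(x)\,\xi\,\mathbf 1\{I=j\}$. The likelihood ratio $f$ of $Y$ is its conditional expectation given $Y$. Hence $|f-1|\le\theta_j$ and $\mathbb E(f-1)^2\le u_j\theta_j^2$, and $f=1$ when $x\notin U_{j,i}$.

Let $N_i$ count the pulls in $U_{j,i}$ up to time $T_{j-1}$, and let $W_i$ count the later recorded reports from $U_{j,i}$. The chain rule and Lemma 3 give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\theta_j^2\big(u_j\,\mathbb E_0N_i+2\,\mathbb E_0W_i\big).$$
We have $\sum_iN_i\le T_{j-1}$ and $\sum_iW_i\le B$. By (9), the average divergence over $i$ is at most $1/(8M^2)$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/(4M)$.

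On $A_j$, at most one of the events $E_i$ fails. The average of $\mathbb P_0(E_i)$ is therefore at least $1/(2M)$, and some $i$ has $\mathbb P_i(E_i)\ge1/(4M)$. On $E_i$, the gaps incurred under $\nu^{j,i}$ sum to at least $\delta_jT_j/2$. This proves (a).

(b) For a blind policy, a step with $S_t=\emptyset$ adds no divergence. A step with $S_t=\mathbb R$ uses one report and adds at most $u_j\theta_j^2$.

(c) Repeat the proof of (a) with $T_1=T$, taking $A_1$ to be the sure event and recording all $T$ rewards. The divergences sum to at most $\theta_1^2u_1T$. ∎

### 7.2 Proofs of Theorem 3 and Corollary 2

Take $g=0$ and $K_j=K$, and let $\varphi_{j,i}$ be the indicator of arm $i$. Then $\Delta_{\min}=\delta_j$ in $\nu^{j,i}$. Let $T_j=K\sigma_j$ for $0\le j\le M$, using either grid, and put
$$u_j=\frac h{\sigma_{j-1}},\qquad\theta_j=\frac1{5M\sqrt h}.$$
The left side of (9) is at most $3K/(25M^2)$, so (9) holds. Also $\delta_j=e_j/(10M^2)$, with $e_j$ as in (5). Lemma 4(a) gives an instance on which
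$$R_T\ge\frac{K\sigma_je_j}{80M^3},\qquad\Delta_{\min}^{1/\varepsilon}R_T\ge\frac{K\sigma_je_j^{1/a}}{8M(10M^2)^{1/a}}.$$
By (5), grid $\mathcal T^1$ yields the second term of $\Phi$, and grid $\mathcal T^2$ yields the second term of $\Psi$.

For the first terms, apply Lemma 4(c) with $u_1=1/\tau$ and $\theta_1=1/3$. Then $\delta_1=\tau^{-a}/6$, so $R_T\ge cK\tau^{1-a}$ and $\Delta_{\min}^{1/\varepsilon}R_T\ge cK$. These two bounds hold for fully sequential policies as well.

For blind policies, apply Lemma 4(b) with $u_j=1/\sigma_{j-1}$ and $\theta_j=1/(4M)$. Now $\delta_j=\sigma_{j-1}^{-a}/(8M^2)$, and the same two grids give (8). This proves Theorem 3.

Corollary 2(i) follows from (6) and (7). For (ii), note that when $\varepsilon=1$ the second terms of $\Phi$ and $\Psi$ give exactly (8). We may assume $M\le\log T$. Near-optimality in (8) then forces $a^M\log T=O(\log\log T)$ in the first case and $(\log T)/M=O(\log\log T)$ in the second. ∎

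## 8 Conclusion

When rewards may have infinite variance, reporting a polynomially small fraction of them replaces all but a constant number of batches. A rising threshold fixed in advance is optimal among all reporting rules for finitely many arms, up to powers of $M$ and $\log T$. We have not optimized those powers. For Lipschitz classes with $d_z<d$, we locate the budget at which the batch complexity becomes bounded, but we do not determine the regret exponent for each $M$.

## Appendix A. Upper bound analysis for the Lipschitz setting

We use the notation of Section 3.2.

**Lemma 5.** There is a number $\Lambda=C\ell^2\ge1$ with the following property. Suppose that $B_0=1$ or $\Lambda B_0\le B$. Suppose also that $T_0=1$ and $T_1,\dots,T_{M-1}\ge1$ satisfy $\omega_{B_0}(T_m)\le\rho_m$ for $0\le m<M$. Then on $\mathcal L(d_z)$, Algorithm 2 has
$$R_T\le C\ell^2\max\Big\{T\rho_{M-1},\ \max_{1\le m<M}T_m\rho_{m-1}(\rho_{m-1}/\rho_m)^{d-d_z}\Big\}.\tag{10}$$

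*Proof.* The algorithm uses at most $\log_2T$ levels, which contain at most $2T^d$ cubes in total. Draw the reward sequences of these cubes in advance.

Since $L_ks_k\ge n_k$, Lemma 1 and a union bound give an event of probability at least $1-1/T$ on which two things hold. Every level-$k$ estimate is within $r_k$ of the mean at the center of its cube, and every level-$k$ cube has at most $3b_k$ rewards satisfying (1). The complement contributes at most 1 to the regret, so we work on this event.

*Narrowing.* The estimate of a level-$k$ cube is within $3r_k/2$ of the mean at each of its points. So an active cube containing a maximizer survives, and all points of a level-$k$ survivor have gap at most $6r_k$. Active level-$k$ cubes therefore lie in $\{\Delta_x\le12r_k\}$, and there are at most $C_zr_k^{-d_z}$ of them.

*Reports.* At a direct level, $L_k\ge r_k^{-2\lambda}$. Since $1/a-2\lambda=2$, this gives $s_k\le C\ell r_k^{-2}\le C\ell q_k$. Each active cube at any level thus causes at most $C\ell q_k$ reports, and each level causes at most $C\ell B_0$. The total is at most $\Lambda B_0$ for a suitable $\Lambda=C\ell^2$. If $B_0=1$, no level is direct and every $b_k$ is zero, so there are no reports.

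*Monitoring and final pulls.* Every level used has $r_k\ge T^{-1/D}$. Monitoring therefore costs at most
$$\sum_kC_zr_k^{-d_z}\,n_k\cdot12r_k\le C\ell\sum_kr_k^{1-D}\le C\ell\,T^{1-1/D}\le C\ell\,T\rho_{M-1}.$$
The final pulls cost at most $12T\rho_{M-1}$.

*Pilot pulls.* Let $k\in(k_{m-1},k_m]$ be a non-direct level, so that $m\ge1$ and $B_0<r_k^{-d_z-2}$. We claim that
$$1\le r_k^{-1/a}/L_k\le T_mr_k^{d_z}.\tag{11}$$
The first inequality holds because $L_k\le r_k^{-2\lambda}$. For the second, $r_k\ge\omega_{B_0}(T_m)$ leaves two cases.

- If $T_m\ge r_k^{-D}$, the inequality follows from $L_k\ge1$.
- Otherwise $(T_m\vee B_0)^{2a}B_0^{1-2a}\ge r_k^{-d_z-2}$, which forces $T_m>B_0$. Multiplying by $r_k^{d_z}$ and raising to the power $1/(2a)$ gives $T_mr_k^{d_z}q_k^\lambda\ge r_k^{-1/a}$. Since $L_k\ge q_k^\lambda$, the inequality follows.

By (11), $s_k\le C\ell\,T_mr_k^{d_z}$. The survivors of level $k_{m-1}$ contain at most $C\rho_{m-1}^{d-d_z}r_k^{-d}$ level-$k$ cubes, and their points have gap at most $12\rho_{m-1}$. The pilot pulls for level $k$ therefore cost at most
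$$C\ell\,T_m\rho_{m-1}(\rho_{m-1}/\rho_m)^{d-d_z}.$$
Summing over the levels proves (10). ∎

**Proof of Theorem 2.** (i) Take $B_0=\max\{1,B/\Lambda\}$, so that $\omega_{B_0}\le\sqrt\Lambda\,\omega_B$. Let $(T_m)$ be the sequence (2) with $V=V_M$, and put $\rho_m=\max\{\omega_{B_0}(T_m),T^{-1/D}\}$. Then for $1\le m\le M$,
$$T_m\rho_{m-1}\le\max\{\sqrt\Lambda\,V_M,\ T^{1-1/D}\},$$
and (10) with $d_z=d$ gives the claim.

(ii) Fix $\beta'\in(d_z/D,\beta)$ and take $B_0=T^{\beta'}$. We may assume that $T$ is large enough for $\Lambda B_0\le B$. Put
$$\alpha=\min\{1,\lambda(\beta'-d_z/D)\}>0,\qquad\eta=\frac{d+1-d_z}{d+1/a}<1.$$
Choose $M\ge2$ with $(d+1-d_z)\eta^{M-2}/D\le\alpha$. This choice does not depend on $T$.

For $0\le m\le M-2$, follow the narrowing schedule of [1] by setting $\rho_m=T^{-(1-\eta^m)/D}$ and $T_m=\rho_m^{-D}$. Then $\omega_{B_0}(T_m)\le\rho_m$, and each term of (10) with $1\le m\le M-2$ equals $T^{1-1/D}$.

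Finally, set $\rho_{M-1}=T^{-1/D}$ and $T_{M-1}=T^{1-\alpha}$. The identity
$$2a+(1-2a)\frac{d_z}D=\frac{d_z+2}D\tag{12}$$
and the choice of $\alpha$ give $2a(1-\alpha)+(1-2a)\beta'\ge(d_z+2)/D$. Hence $\omega_{B_0}(T_{M-1})\le\rho_{M-1}$. The term of (10) with $m=M-1$ equals
$$T^{1-1/D}\,T^{-\alpha+(d+1-d_z)\eta^{M-2}/D}\le T^{1-1/D}.$$
Also $T\rho_{M-1}=T^{1-1/D}$, so Lemma 5 completes the proof. ∎

## Appendix B. Lower bound analysis for the Lipschitz setting

**Proof of Theorem 4.** Let $\mathcal C\subseteq[0,1]$ be the symmetric two-piece Cantor set with contraction ratio $2^{-d/d_z}$. It equals $[0,1]$ when $d_z=d$, and we take $\mathcal C=\{0,1\}$ when $d_z=0$. Put $\mathcal K=\mathcal C^d$.

For $d_z>0$, generation $n$ of $\mathcal K$ consists of $2^{dn}$ cubes of side $2^{-dn/d_z}$. It follows that, for every $r\le1$, the set $\mathcal K$ is covered by $Cr^{-d_z}$ cubes of side $r$ and contains at least $\max\{2,c_0r^{-d_z}\}$ points at mutual distance at least $r$. Here $c_0\in(0,1]$ is a constant. Both facts are immediate for $d_z=0$.

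We apply Lemma 4 with $g(x)=-\frac12\operatorname{dist}(x,\mathcal K)$ and the sequence (2) for $V=V_M$. Put $c_1=\sqrt{c_0/24}$. For layer $j$, write
$$t=T_{j-1},\qquad r=\omega_B(t),\qquad q=\max\{1,Br^{d_z}\}.$$
Choose $K_j\ge\max\{2,c_0r^{-d_z}\}$ points $x_i\in\mathcal K$ at mutual distance at least $r$, and set
$$\varphi_{j,i}(x)=\big(1-2\|x-x_i\|_\infty/r\big)_+,\qquad u_j=(r\sqrt q)^{1/a},\qquad\theta_j=\frac{c_1}{M\sqrt q}.$$
Since $r\le B^{-1/(d_z+2)}\le1$, we have $q\le r^{-2}$ and hence $u_j\le1$. Also $\delta_j=c_1r/(2M^2)$.

*The instances belong to $\mathcal L(d_z)$.* Both $g$ and $\delta_j\varphi_{j,i}$ are $\frac12$-Lipschitz. In $\nu^{j,i}$ we have $\Delta_x\ge\frac12\operatorname{dist}(x,\mathcal K)$. So $\{\Delta_x\le16r_k\}$ lies within distance $32r_k$ of $\mathcal K$ and contains at most $C_zr_k^{-d_z}$ level-$k$ cubes.

*Condition (9) holds.* The definition of $\omega_B$ gives $t\le r^{-D}$ and $t^{2a}B^{1-2a}\le r^{-d_z-2}$. The second inequality is equivalent to $t(Br^{d_z})^\lambda\le r^{-D}$. Together they give $tq^\lambda\le r^{-D}$.

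Since $u_j=r^{1/a}q^{1+\lambda}$, we obtain $u_jt\le qr^{-d_z}$. Also $B\le qr^{-d_z}$. Therefore
$$\theta_j^2(u_jt+2B)\le\frac{3c_1^2r^{-d_z}}{M^2}\le\frac{K_j}{8M^2}.$$
Lemma 4(a) now gives regret at least $c_1T_j\,\omega_B(T_{j-1})/(16M^3)=c_1V_M/(16M^3)$.

For the other term, use a single layer with $r=T^{-1/D}$, $u_1=r^{1/a}$ and $\theta_1=c_1$. Then $u_1T=r^{-d_z}$, and Lemma 4(c) gives regret at least $cT^{1-1/D}$. ∎

**Proof of Corollary 3.** We have $T^{2a}B^{1-2a}\le2T^{(d_z+2)/D}$. This follows from (12) if $\beta\le d_z/D$, and is immediate if $\varepsilon=1$.

For $1\le t\le T$, put $w=T/t$. Then $t\vee B\le2Tw^{-(1-\beta)}$. With $\zeta=2a(1-\beta)/(d_z+2)$, which lies in $(0,1/D]$, it follows that
$$\omega_B(t)\ge\tfrac12\,T^{-1/D}w^\zeta.$$
Suppose that a policy with $M\le\log T$ batches is near-optimal. By Theorem 4, $V_M\le AT^{1-1/D}$ for some $A$ with $1\le A\le(\log T)^{O(1)}$. By (2), the numbers $w_m=T/T_m$ satisfy
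$$w_m\ge w_{m-1}^\zeta/(2A),\qquad w_0=T,\qquad w_M=1.$$
Since $\zeta\le1/2$, iteration gives $\zeta^M\log T\le2\log(2A)=O(\log\log T)$. Hence $M=\Omega(\log\log T)$. ∎

## Appendix C. Proof of Lemmas

### C.1 Proof of Lemma 1

(i) We first show that
$$N(y)\ge\tfrac12\,n'\,(|y|/H)^{2-p}\qquad\text{for }0<|y|\le H.\tag{13}$$
This is clear if $N(y)=n$. It is also clear if $b\le\ell$, since then $n'=s\le N(y)$.

In the remaining case, $s\ge1$ and a weighted geometric mean give
$$2N(y)\ge\max\{s,b|y|^p\}\ge s^{2a}b^{1-2a}|y|^{2-p}.$$
From $n'\le s(b/\ell)^\lambda$ we obtain
$$s^{2a}b^{1-2a}\ge(n')^{2a}\ell^{1-2a}=n'H^{p-2},$$
which proves (13).

Let $Z_i$ be the $i$-th summand of $\hat\mu(s,n)$, and put $\rho=(\ell/n')^a=H^{1-p}$. The $Z_i$ are independent. Exactly $N(y)$ indices $i\le n$ satisfy $i\le N(y)$, so
$$\sum_i\mathbb EZ_i=\mathbb E\big[Y\mathbf 1\{|Y|\le H\}\big].$$
This differs from $\mu$ by at most $H^{1-p}\,\mathbb E|Y|^p\le\rho$. By (13),
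$$\sum_i\mathbb EZ_i^2=\mathbb E\Big[\frac{Y^2}{N(Y)}\mathbf 1\{|Y|\le H\}\Big]\le\frac{2H^{2-p}}{n'}=\frac{2\rho^2}\ell,\qquad|Z_i|\le\frac{2H}{n'}=\frac{2\rho}\ell.$$

Bernstein's inequality states that a sum of independent centered variables, each bounded in absolute value by $\kappa$ and with total variance at most $v$, exceeds $\sqrt{2v\ell}+2\kappa\ell/3$ in absolute value with probability at most $2e^{-\ell}$. Taking $v=2\rho^2/\ell$ and $\kappa=4\rho/\ell$, and adding the bias, bounds the error by $(2+\frac83+1)\rho\le6\rho$.

(ii) The count $W=\sum_{i\ge1}\mathbf 1\{i\le b|Y_i|^p\}$ is a sum of independent indicators with $\mathbb EW=\mathbb E\lfloor b|Y|^p\rfloor\le b$. Hence $\mathbb Ee^W\le e^{(e-1)b}$, and Markov's inequality gives $\mathbb P(W>3b)\le e^{-b}$. ∎

### C.2 Proof of Lemma 3

For $y\ge1/2$ we have $y-1-\log y\le(y-1)^2$. Since $\mathbb E_Pf=1$,
$$\mathrm{KL}(P\|P')=\mathbb E_P[f-1-\log f]\le\mathbb E_P(f-1)^2.$$
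The likelihood ratio $dP'_S/dP_S$ also lies in $[1-\theta,1+\theta]$, so the same bound gives
$$\mathrm{KL}(P_S\|P'_S)\le\int_S(f-1)^2\,dP+\frac{\big(P'(S^c)-P(S^c)\big)^2}{P(S^c)},$$
where the last term is zero if $P(S^c)=0$. The integral is at most $\theta^2P(S)$. The number $|P'(S^c)-P(S^c)|=|P'(S)-P(S)|$ is at most both $\theta P(S^c)$ and $\theta P(S)$. So the last term is at most $\theta^2P(S)$ as well. ∎
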